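\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[Eigenvalues of a typical matrix]{On the eigenvalues of a typical large matrix with given trace, norm and below-average self-commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A18, 15A42, 60B20.}
\keywords{Trace, Self-commutator, Eigenvalue, Spectral radius, Hoppe model}

\begin{abstract}
Fix the trace and the Frobenius norm of an $n\times n$ complex matrix. Fix also, within a window that may be polynomially small, the squared norm of its self-commutator at a fraction $\delta\in(0,1)$ of its typical value. We prove that, as $n\to\infty$, all but a vanishing proportion of these matrices have asymptotically the same normalized eigenvalue distribution and spectral radius, and we give variational formulas for both. The limit law tends to the circular law as $\delta\to1$ and to a hemisphere law as $\delta\to0$. The main step is to find the limiting complex spectrum of Hoppe's two-matrix model at every fixed coupling.
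\end{abstract}

\maketitle

\section{Introduction}

The trace, the Frobenius norm and the norm of the self-commutator are easy to compute, and they have long been used to locate eigenvalues \cite{Chen,KVW,WS}. Such estimates have to cover the worst matrix with the given data. Here we ask where the eigenvalues lie for most matrices with these data. For large matrices that are closer to normal than average, we show that the three numbers determine the whole eigenvalue distribution and the smallest inclusion disc, outside a set of vanishing relative volume.

Let $A$ be an $n\times n$ complex matrix with eigenvalues $\lambda_1,\dots,\lambda_n$, Frobenius norm $\|A\|$, operator norm $\|A\|_{\op}$ and spectral radius $r(A)$. Put $\mu_A=\frac1n\sum_j\boldsymbol\delta_{\lambda_j}$ and, as in \cite{Chen},
$$\Re_A=\frac{A+A^*}2,\quad \Im_A=\frac{A-A^*}{2i},\quad q_A=\|A\|^2-\frac{|\tr A|^2}n,\quad \Delta_A=\frac{\|AA^*-A^*A\|^2}2 .$$
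Chen \cite{Chen} proved that an eigenvalue $\lambda$ of geometric multiplicity $t$ satisfies
\begin{equation}\label{chen}
\Big|\lambda-\frac{\tr A}n\Big|^2\le\frac{n-t}{(2n-t)t}\bigg(\frac{n-t}nq_A+\sqrt{q_A^2-\frac{(2n-t)t}{n^2}\Delta_A}\bigg).
\end{equation}

A shift and a dilation take a nonscalar matrix $A$ to
$$\widehat A=\sqrt{\frac n{q_A}}\Big(A-\frac{\tr A}nI\Big)\in S_n:=\{B:\ \tr B=0,\ \|B\|^2=n\},$$
and only the invariant $\delta_A=n\Delta_A/q_A^2$ remains. Let $\sigma_n$ be the uniform probability measure on the sphere $S_n$. Under $\sigma_n$, the number $\delta_A$ tends to $1$ and $\mu_A$ tends to the uniform law on the unit disc \cite{Gin}. We condition $\sigma_n$ on a value of $\delta_A$ below $1$. To study this measure we use the probability law $\PP_{n,g}$, $g\ge0$, on all $n\times n$ complex matrices, whose density is proportional to
\begin{equation}\label{gibbs}
e^{-n(\|A\|^2+g^2\Delta_A/2)}=e^{-n(\|\Re_A\|^2+\|\Im_A\|^2+g^2\|[\Re_A,\Im_A]\|^2)} .
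\end{equation}
This is the two-matrix model of Hoppe \cite{Hoppe,KKN}. The limiting spectrum of $\Re_A$ in this model is known. Our concern is the spectrum of $A$ itself.

Let $\rho_g$ be the probability measure on $\mathbb R$ that minimizes
$$I_g(\rho)=\int x^2\,d\rho(x)+\frac12\iint\log\Big(g^2+\frac1{(x-y)^2}\Big)\,d\rho(x)\,d\rho(y).$$
It exists and is unique by Lemma \ref{real}. For $f\in L^2(0,\infty)$ put
$$T_gf(x)=\int_0^\infty e^{-t/2+igtx}f(t)\,dt ,$$
and define, for $z\in\mathbb C\setminus\{0\}$,
\begin{align}
U_g(z)&=\frac12\sup_f\Big\{\int\log\big(|z|^2+|T_gf|^2\big)\,d\rho_g-\|f\|_2^2\Big\},\label{U}\\
R_g^2&=\sup_{\|f\|_2\le1}\int|T_gf|^2\,d\rho_g .\label{R}
\end{align}
Thus $R_g^2$ is the largest eigenvalue of the kernel $(1-ig(x-y))^{-1}$ on $L^2(\rho_g)$. Finally, for $g>0$ let
$$q(g)=\iint\frac{d\rho_g(x)\,d\rho_g(y)}{1+g^2(x-y)^2},\qquad \vartheta(g)=\frac{1-q(g)}{g^2q(g)^2}.$$

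A sequence of events is called \emph{negligible} if its probabilities are $O(n^{-C})$ for every $C$. We say that $Z_n\to Z$ \emph{rapidly} if $\{\dist(Z_n,Z)>\varepsilon\}$ is negligible for each $\varepsilon>0$. For probability measures, $\dist$ is the bounded Lipschitz metric, which defines weak convergence.

\section{Main theorems}

\begin{theorem}\label{t1}
Let $g\ge0$. The distribution $\mu_g=\frac1{2\pi}\nabla^2U_g$ is a rotation invariant probability measure, and its support is the disc $|z|\le R_g$. If $g_n\to g$ and $A$ has law $\PP_{n,g_n}$, then
$$\mu_A\to\mu_g\quad\text{and}\quad r(A)\to R_g\quad\text{rapidly.}$$
\end{theorem}

\begin{theorem}\label{t2}
The function $\vartheta$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. Let $0<\delta<1$ and $g=\vartheta^{-1}(\delta)$. Let $\nu_\delta$ be the image of $\mu_g$ under $z\mapsto z/\sqrt{q(g)}$, and let $r_\delta=R_g/\sqrt{q(g)}$.

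Suppose that $J_n$ are intervals whose endpoints tend to $\delta$ and whose lengths are at least $n^{-b}$ for some fixed $b$. If $A$ is uniformly distributed on $\{A\in S_n:\delta_A\in J_n\}$, then
$$\mu_A\to\nu_\delta\quad\text{and}\quad r(A)\to r_\delta\quad\text{rapidly.}$$
Moreover, $\mu_{\Re_A}$ and $\mu_{\Im_A}$ tend rapidly to the image of $\rho_g$ under the same dilation.
\end{theorem}

\begin{theorem}\label{t3}
As $\delta\to1$, we have $r_\delta\to1$, and $\nu_\delta$ tends weakly to the uniform law on the unit disc. As $\delta\to0$, we have $r_\delta\to a:=\sqrt{5/2}$, and $\nu_\delta$ tends weakly to the law with density
$$\frac3{2\pi a^3}\sqrt{a^2-|z|^2},\qquad |z|\le a .$$
\end{theorem}

\section{Proof of theorems}

We need several lemmas. Lemmas \ref{dual}--\ref{power} give the mean size of $|\det(A-z)|^2$ and bound that of $\|A^m\|^2$. Lemmas \ref{conc} and \ref{small} will show that the mean size of the determinant is also its typical size. Lemma \ref{large} treats large $g$, and Lemma \ref{local} allows us to pass from \eqref{gibbs} to the sphere.

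\begin{lemma}[see \cite{BL}]\label{conc}
Let $a>0$, and let $\xi\in\mathbb R^d$ have density $e^{-a|\xi|^2-V(\xi)}$, where $V:\mathbb R^d\to(-\infty,\infty]$ is convex. Then $\operatorname{Var}F\le\E|\nabla F|^2/(2a)$ for smooth $F$, and $\E e^{F-\E F}\le e^{c^2/(4a)}$ for $c$-Lipschitz $F$.
\end{lemma}

A GUE matrix of variance $v$ is a random Hermitian matrix $H$ with density proportional to $e^{-\|H\|^2/(2v)}$. Diagonalizing $\Re_A$ in \eqref{gibbs} shows that, up to unitary similarity,
\begin{equation}\label{rep}
A=\operatorname{diag}(x)+iY,\qquad y_{jk}=\frac{w_{jk}}{\sqrt{1+g^2(x_j-x_k)^2}} .
\end{equation}
Here $W=(w_{jk})$ is a GUE matrix of variance $1/(2n)$ independent of $x$, and $x_1<\dots<x_n$ have density proportional to
\begin{equation}\label{gas}
e^{-n|x|^2}\prod_{j<k}\frac{(x_j-x_k)^2}{1+g^2(x_j-x_k)^2}.
\end{equation}
We write $\mu_x=\mu_{\Re_A}$. The function $\log(g^2+u^{-2})$ is convex for $u>0$, since its derivative is $-2/(u+g^2u^3)$. Hence Lemma \ref{conc} applies with $a=n$ both to $x$ and to $W$.

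\begin{lemma}\label{real}
The functional $I_g$ has a unique minimizer $\rho_g$. It has no atoms, is carried by $[-2,2]$, and depends continuously on $g\ge0$. If $g_n\to g$ and $\varepsilon>0$, there is $c>0$ such that, under $\PP_{n,g_n}$ and for large $n$,
$$\PP(\dist(\mu_x,\rho_g)>\varepsilon)\le e^{-cn^2},\qquad \PP(\|\Re_A\|_{\op}>2)=\PP(\|\Im_A\|_{\op}>2)\le e^{-cn}.$$
\end{lemma}

\begin{proof}
For $g=0$, the measure $\mu_x$ satisfies a large deviation principle with speed $n^2$ and good rate function $I_0-\min I_0$, whose only zero is the semicircle law on $[-\sqrt2,\sqrt2]$; see \cite{BG}. For $g>0$, let $P_t(u)=t/(\pi(t^2+u^2))$ be the Poisson kernel. We have
\begin{equation}\label{V}
\log\Big(1+\frac1{g^2u^2}\Big)=2\pi\int_0^{1/g}P_t(u)\,dt .
\end{equation}
With $\widehat\rho(k)=\int e^{ikx}d\rho(x)$, this gives
\begin{equation}\label{fourier}
I_g(\rho)=\log g+\int x^2d\rho+\frac12\int_{\mathbb R}\frac{1-e^{-|k|/g}}{|k|}|\widehat\rho(k)|^2dk .
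\end{equation}
So $I_g$ is strictly convex where it is finite. Also $I_g=I_0+F_g$, where $F_g(\rho)=\frac12\iint\log(1+g^2(x-y)^2)\,d\rho\,d\rho$ is nonnegative and lower semicontinuous. Hence there is a unique minimizer. It has no atoms, because an atom makes $I_g$ infinite.

The law \eqref{gas} is obtained from the case $g=0$ by the weight $e^{-n^2F_g(\mu_x)}\le1$. On the compact set $\{\rho:\int x^2d\rho\le M\}$, the function $F_g(\rho)$ is jointly continuous in $(g,\rho)$. When $g=0$ and $M$ is large, $\mu_x$ lies outside this set with probability at most $e^{-cMn^2}$, because $2n|x|^2$ has the law $\chi^2_{n^2}$. Laplace's method now gives the first estimate. That estimate holds along every sequence $g_n\to g$, so a diagonal argument gives the continuity of $\rho_g$.

The law \eqref{gibbs} is invariant under $A\mapsto iA$, so $\Re_A$ and $\Im_A$ have the same law. Given $x$, the matrix $W$ has the law of $Y$ plus an independent centred Gaussian matrix. By Anderson's inequality, $\PP(\|Y\|_{\op}>2)\le\PP(\|W\|_{\op}>2)\le e^{-cn}$. In particular, $\rho_g$ is carried by $[-2,2]$.
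\end{proof}

Let $K=K(x)$ be the matrix
$$K_{jk}=\frac1{1-ig(x_j-x_k)}=\int_0^\infty e^{-t}e^{igt(x_j-x_k)}dt .$$
It is positive semidefinite with unit diagonal. Let $\langle\cdot\rangle_x$ be the linear functional on polynomials in the entries of $A$ and $\overline A$ given by Wick's rule, where the only nonzero pairings are $\langle a_{jk}\overline{a_{jk}}\rangle_x=K_{jk}/n$. The next proof uses an auxiliary Gaussian matrix, a standard device for this model; compare \cite{KKN}.

\begin{lemma}\label{dual}
If a polynomial $F$ in the entries of $A$ and $\overline A$ is invariant under unitary similarity, then $\E F(A)=\E\langle F\rangle_x$, where $A$ has law $\PP_{n,g}$ and $x$ has law \eqref{gas}.
\end{lemma}

\begin{proof}
If $H$ is a GUE matrix of variance $1/(2n)$, then
$$e^{-ng^2\Delta_A/2}=\E_He^{ing\tr H(AA^*-A^*A)}.$$
Insert this in the integral of $F$ against \eqref{gibbs}. The double integral converges absolutely, so we may integrate over $A$ first. By unitary invariance we may then take $H=\operatorname{diag}(x)$, and the weight of $A$ becomes $\prod_{j,k}e^{-n|a_{jk}|^2/K_{jk}}$. For $\operatorname{Re}c>0$, the integral $\int_{\mathbb C}a^l\bar a^me^{-c|a|^2}d^2a$ equals $\pi\,l!\,c^{-l-1}$ if $l=m$, and vanishes otherwise. So the inner integral is
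$$\langle F\rangle_x\prod_{j,k}\frac{\pi K_{jk}}n=\langle F\rangle_x\Big(\frac\pi n\Big)^{n^2}\prod_{j<k}\frac1{1+g^2(x_j-x_k)^2}.$$
The last product turns the eigenvalue density of $H$ into \eqref{gas}. Dividing by the same identity for $F=1$ proves the lemma.
\end{proof}

Write $U(z;g,\rho)$ and $R(g,\rho)$ for the quantities \eqref{U} and \eqref{R} with $\rho_g$ replaced by any probability measure $\rho$. We have
$$|T_gf(x)|\le\|f\|_2,\qquad |T_gf(x)-T_{g'}f(x')|\le2|gx-g'x'|\,\|f\|_2 .$$
Since $\log(1+u^2)\le u$ for $u\ge0$, the supremum in \eqref{U} may be restricted to $\|f\|_2\le1/|z|$, and $0\le U-\log|z|\le|z|^{-2}$. It follows that $U$ and $R$ are jointly continuous in $z\ne0$, $g$ and $\rho$.

The map $T:f\mapsto(T_gf(x_j))_{j=1}^n$ satisfies $TT^*=K$. Thus $T$ and $K^{1/2}$ map balls of equal radius onto the same set. Therefore
\begin{equation}\label{finite}
R(g,\mu_x)^2=\frac{\|K\|_{\op}}n,\qquad 2U(z;g,\mu_x)=\max_{v\in\mathbb C^n}\big(\Phi(v)-|v|^2\big),
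\end{equation}
where $\Phi(v)=\frac1n\sum_j\log(|z|^2+|(K^{1/2}v)_j|^2)$.

\begin{lemma}\label{annealed}
If $g_n\to g$ and $z_n\to z\neq0$, then under $\PP_{n,g_n}$
$$\frac1n\log\E|\det(A-z_n)|^2\to2U_g(z).$$
\end{lemma}

\begin{proof}
First fix $n$, $g$, $x$ and $z$. Put $r=|z|$ and $\Psi=2U(z;g,\mu_x)$. Distinct permutations in the expansion of $\det(A-z)$ use different sets of off-diagonal entries, so their cross terms vanish under $\langle\cdot\rangle_x$. Hence
\begin{equation}\label{perm}
\langle|\det(A-z)|^2\rangle_x=\per(r^2I+K/n)=\E e^{n\Phi(\zeta/\sqrt n)},
\end{equation}
where $\zeta$ is a standard Gaussian vector in $\mathbb C^n$. The second equality follows by expanding over subsets $S$ and using Wick's formula $\E\prod_{j\in S}|(K^{1/2}\zeta)_j|^2=\per K_S$.

Translate $\zeta$ by $\sqrt n\,v$ and apply Jensen's inequality. As $\Phi$ is plurisubharmonic,
$$\log\E e^{n\Phi(\zeta/\sqrt n)}\ge n\E\Phi(v+\zeta/\sqrt n)-n|v|^2\ge n(\Phi(v)-|v|^2).$$
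So \eqref{perm} is at least $e^{n\Psi}$.

For the upper bound let $d=\lceil\sqrt n\rceil$. Split $\zeta=\zeta'+\zeta''$, where $\zeta'$ is the projection on the span of $d$ leading eigenvectors of $K$. The other eigenvalues $\kappa_j$ of $K/n$ satisfy $\kappa_j\le1/d$ and $\sum\kappa_j\le1$. Put $w=|(K/n)^{1/2}\zeta''|$. The function $\log(r^2+u^2)$ is $(1/r)$-Lipschitz, so
$$n\Phi(\zeta/\sqrt n)-n\Phi(\zeta'/\sqrt n)\le\frac{\sqrt n\,w}r\le\frac n{2dr^2}+\frac{dw^2}2 .$$
Here $w$ is independent of $\zeta'$, and $\E e^{dw^2/2}=\prod(1-d\kappa_j/2)^{-1}\le e^d$. Moreover $e^{\Phi(v)}\le r^2+|v|^2$, and so
$$\E e^{n\Phi(\zeta'/\sqrt n)}\le\Big(\frac n\pi\Big)^de^{(n-1)\Psi}\int_{\mathbb C^d}(r^2+|v|^2)e^{-|v|^2}dv=n^d(r^2+d)e^{(n-1)\Psi}.$$
Thus the logarithm of \eqref{perm} is $n\Psi+O(\sqrt n\log n)$, uniformly in $g$ and $x$ and locally uniformly in $z\ne0$.

Now apply Lemma \ref{dual}. The variable $U(z_n;g_n,\mu_x)$ is bounded. By Lemma \ref{real} and continuity, it is within any fixed $\varepsilon$ of $U_g(z)$ except with probability $e^{-cn^2}$. The lemma follows.
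\end{proof}

\begin{lemma}\label{power}
If $\|K\|_{\op}/n\le\Lambda\le1$ and $m\ge1$, then
$$\big|\langle\|A^m\|^2\rangle_x\big|\le n\Lambda^{m-1}e^{m^2/(n\Lambda^2)}.$$
\end{lemma}

\begin{proof}
Expand $\|A^m\|^2$ over pairs of paths $(j_0,\dots,j_m)$ and $(k_0,\dots,k_m)$ with $j_0=k_0$ and $j_m=k_m$. A Wick pairing is a permutation $\sigma$ of $\{1,\dots,m\}$, and it requires $(k_{t-1},k_t)=(j_{\sigma(t)-1},j_{\sigma(t)})$. Set $\sigma(0)=0$ and $\sigma(m+1)=m+1$, and define a permutation $\tau$ of $\{0,\dots,m\}$ by $\tau(\sigma(t))=\sigma(t+1)-1$. Then $\tau$ determines $\sigma$, and the pairing contributes
\begin{equation}\label{term}
n^{-m}\sum_{j:\ j\circ\tau=j}\ \prod_{t=1}^mK_{j_{t-1}j_t}.
\end{equation}

Suppose that $\tau$ has $m+1-h$ cycles. Then it moves at most $2h$ points. Mark these points together with $0$ and $m$. If $p+1$ points are marked, then $p\le2h+1$, and the marked points form $p+1-h$ cycles. Summation over the unmarked indices gives a product of $p$ entries of powers $K^l$, whose exponents add up to $m$. Since $0\le K^l\le(n\Lambda)^{l-1}K$ and $K$ has unit diagonal, every entry of $K^l$ has modulus at most $(n\Lambda)^{l-1}$. So \eqref{term} has modulus at most
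$$n^{-m}n^{p+1-h}(n\Lambda)^{m-p}\le n\Lambda^{m-1}(n\Lambda^2)^{-h}.$$
Finally, for $y\ge0$ the sum of $y^h$ over all permutations of $\{0,\dots,m\}$ is $\prod_{l=1}^m(1+ly)\le e^{m^2y}$.
\end{proof}

The next lemma adapts the distance argument of Tao and Vu \cite{TV} to Hermitian noise.

\begin{lemma}\label{small}
Fix $\varepsilon>0$ and $0<\eta\le1$. Let $B=M+iH$, where $M$ is any deterministic matrix and $H$ is a GUE matrix of variance $\varepsilon^2/n$. Outside an event that is negligible uniformly in $M$,
$$\frac1n\log\det\big(I+\eta^2(B^*B)^{-1}\big)\le\frac{22\eta}\varepsilon+6n^{-1/6}.$$
\end{lemma}

\begin{proof}
Almost surely $B$ is invertible. Let $s_1\le\dots\le s_n$ be its singular values.

For a unit vector $u$, the variable $\xi=u^*Hu$ is Gaussian with variance $\varepsilon^2/n$ and is independent of $H-\xi uu^*$. By Cramer's rule, $u^*B^{-1}u$ is either $0$ or $1/(i\xi+w)$ with $w$ independent of $\xi$. Hence $\PP(|u^*B^{-1}u|>t)\le\sqrt n/(\varepsilon t)$. By polarization,
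$$\PP(\|B^{-1}\|>2nt)\le4n^{5/2}/(\varepsilon t).$$
So the event $s_1<\exp(-n^{1/3})$ is negligible.

Next let $\sqrt n\le k\le n-1$ and $s=s_{k+1}$. Let $B_j$ be $B$ with row and column $j$ deleted, and let $b_j$ be column $j$ without its diagonal entry. Let $\Pi_j$ be the projection onto left singular vectors of $B_j$ for its $k$ smallest singular values. By interlacing, $\|\Pi_jB_j\|_{\op}\le s$. Every vector $u$ with $u_j=1$ therefore satisfies $|\Pi_jb_j|\le|Bu|+s|u|$. The minimum of $|Bu|^2+s^2|u|^2$ over these vectors is $1/[(B^*B+s^2)^{-1}]_{jj}$. Consequently
\begin{equation}\label{neg}
\frac k{2s^2}\le\tr(B^*B+s^2)^{-1}\le\sum_{j=1}^n\frac2{|\Pi_jb_j|^2}.
\end{equation}

Given $B_j$, the vector $\Pi_jb_j$ is complex Gaussian in dimension $k$ with covariance $(\varepsilon^2/n)I$. Bounding its density by its maximum gives
$$\PP\Big(|\Pi_jb_j|^2\le\frac{\varepsilon^2k}{10n}\Big)\le\frac{(k/10)^k}{k!}\le e^{-k}.$$
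Thus, outside an event of probability at most $n^2e^{-\sqrt n}$, \eqref{neg} gives $s_{k+1}\ge\varepsilon k/(7n)$ for all these $k$. Their contribution to $\frac1n\sum_l\log(1+\eta^2/s_l^2)$ is at most
$$\int_0^\infty\log\Big(1+\frac{49\eta^2}{\varepsilon^2u^2}\Big)du=\frac{7\pi\eta}\varepsilon .$$
Each of the remaining $\lceil\sqrt n\rceil$ singular values contributes at most $3n^{-2/3}$.
\end{proof}

For large $g$ we use the scales
$$L=\Big(\frac{3\pi}{2g}\Big)^{1/3},\qquad h=\frac1{gL},\qquad\text{so that}\quad L^2=\frac{3\pi h}2 .$$
Let $\widetilde\rho_g$ be the image of $\rho_g$ under $x\mapsto x/L$. Put $p_g=P_{h/2}*\widetilde\rho_g$ and $p(\xi)=\frac34(1-\xi^2)_+$. The parabola $p$ was found in \cite{BHH}; we need convergence to it in the following form.

\begin{lemma}\label{large}
As $g\to\infty$, we have $\widetilde\rho_g\to p\,d\xi$ weakly, $p_g\to p$ in $L^2$, $\limsup\|p_g\|_\infty\le3/4$, $q(g)/L^2\to2/5$ and $\vartheta(g)\to0$.
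\end{lemma}

\begin{proof}
By \eqref{fourier}, $\widetilde\rho_g$ minimizes
$$\mathcal J_h(\rho)=\int\xi^2d\rho+\frac23Q_h(\rho),\qquad Q_h(\rho)=\frac1{2\pi}\int\frac{1-e^{-h|k|}}{h|k|}|\widehat\rho(k)|^2dk .$$
Each $Q_h$ is lower semicontinuous. As $h\downarrow0$, it increases to $Q_0$, the squared $L^2$ norm of the density, which is infinite if there is no density in $L^2$. Since $\xi^2+\frac43p(\xi)\ge1$ with equality on $[-1,1]$, the unique minimizer of the strictly convex functional $\mathcal J_0$ is $p$.

The inequality $\mathcal J_h(\widetilde\rho_g)\le\mathcal J_0(p)$ gives tightness. Along a sequence on which $\widetilde\rho_g\to\rho$, the lower limit of each term of $\mathcal J_h(\widetilde\rho_g)$ is at least the corresponding term of $\mathcal J_0(\rho)$. Hence $\rho=p\,d\xi$, and
\begin{equation}\label{terms}
\int\xi^2d\widetilde\rho_g\to\frac15,\qquad Q_h(\widetilde\rho_g)\to\|p\|_2^2=\frac35 .
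\end{equation}
Since $e^{-u}\le(1-e^{-u})/u$, we have $\|p_g\|_2^2\le Q_h(\widetilde\rho_g)$. Together with weak convergence, this gives $p_g\to p$ in $L^2$. Next,
$$q(g)=\pi h\iint P_h(\xi-\xi')\,d\widetilde\rho_g\,d\widetilde\rho_g=\tfrac23L^2\|p_g\|_2^2 .$$
So $q(g)/L^2\to2/5$ and $\vartheta(g)=O(g^{-2/3})$.

It remains to bound $p_g$. Put $V(u)=\log(1+h^2/u^2)$. Varying $\widetilde\rho_g$ by bounded multiplicative perturbations shows that, $\widetilde\rho_g$-almost everywhere,
$$L^2\xi^2+V*\widetilde\rho_g(\xi)=L^2c_g,\qquad c_g=\int\xi^2d\widetilde\rho_g+\tfrac43Q_h(\widetilde\rho_g).$$
By \eqref{terms}, $c_g\to1$. Lower semicontinuity gives $V*\widetilde\rho_g\le L^2c_g$ on the support. The same bound holds on all of $\mathbb R$, because $V$ is even, and is convex and decreasing on $(0,\infty)$.

The quotient of the Fourier transforms of $2\pi hP_{h/2}$ and $V$ is $(hk/2)/\sinh(hk/2)$. This is the characteristic function of a logistic probability density $\kappa$. Hence $2\pi h\,p_g=\kappa*V*\widetilde\rho_g\le L^2c_g$, that is, $p_g\le\frac34c_g$.
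\end{proof}

\begin{lemma}\label{local}
Let $g_n\to g>0$, let $A$ have law $\PP_{n,g_n}$, and put $Z=(q_A,\Delta_A)$. Then
$$\E Z/n\to\big(q(g),\vartheta(g)q(g)^2\big).$$
There are $c,C>0$ such that $cI\le\Cov Z\le CI$ for large $n$. For each $M>0$ there is $c_M>0$ such that, for large $n$, the density of $Z$ is at least $c_M$ on the disc of radius $M$ about $\E Z$.
\end{lemma}

\begin{proof}
Put $v_g(u)=(1,2u^2)/(1+g^2u^2)$. This function and its derivative are bounded, locally uniformly in $g>0$. Let $\bar x$ be the mean of the $x_j$. By \eqref{rep},
\begin{equation}\label{Z}
Z=\Big(\sum_j(x_j-\bar x)^2+\frac{\chi}{2n},\,0\Big)+\frac1n\sum_{j<k}\gamma_{jk}\,v_{g_n}(x_j-x_k).
\end{equation}
Here $\chi$ has the law $\chi^2_{n-1}$, the $\gamma_{jk}$ are standard exponential variables, and these variables and $x$ are independent. The limit of the mean follows from Lemma \ref{real} and the identity $\E q_A=2\E q_{\Im_A}$.

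Let $m(x)=\E(Z\mid x)$. Then $|\nabla m|^2\le C(n+|x|^2)$ and $\E|x|^2=\E\|Y\|^2\le n/2$. Lemma \ref{conc} gives $\E|m(x)-\E Z|^2\le C$. The conditional covariance of $Z$ is bounded. When $\mu_x\to\rho_g$, it tends to
$$\Sigma=\frac12\iint v_g(x-y)\otimes v_g(x-y)\,d\rho_g(x)\,d\rho_g(y).$$
This matrix is positive definite, because $\rho_g$ has no atoms. The bounds on $\Cov Z$ follow.

Choose $C'$ and $\varepsilon_n\to0$ so that, with probability at least $1/2$,
$$|m(x)-\E Z|\le C'\quad\text{and}\quad\dist(\mu_x,\rho_g)\le\varepsilon_n .$$
Uniformly over these $x$, Lyapunov's theorem applied to \eqref{Z} shows that the conditional law of $Z-m(x)$ tends to $N(0,\Sigma)$. For large $n$ this law has a log-concave density, being a nondegenerate affine image of a product of log-concave laws.

Fix three unit discs such that every triangle with one vertex in each contains the disc of radius $M+C'$ about $0$. The conditional probability of each unit disc is bounded below. So each contains a point where the density is at least a fixed $c'>0$. By log-concavity, the density is at least $c'$ on the resulting triangle. Averaging over $x$ proves the last assertion.
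\end{proof}

We now prove the theorems. We use the following standard fact: if probability measures on a fixed disc have logarithmic potentials converging locally in measure to $U$, then they converge weakly to $\frac1{2\pi}\nabla^2U$. Indeed, along any weakly convergent subsequence the potentials converge in $L^1_{\rm loc}$ to the potential of the limit.

\begin{proof}[Proof of Theorem {\rm\ref{t1}}]
Let $z_n\to z\ne0$. For $\eta\ge0$ put
$$\ell_\eta=\frac1n\log\det\big((A-z_n)^*(A-z_n)+\eta^2I\big).$$
By Lemma \ref{annealed} and Markov's inequality, the event $\ell_0>2U_g(z)+\kappa$ is negligible for each $\kappa>0$.

For the lower bound fix $0<\eta\le1$. By Mirsky's inequality for singular values, $\ell_\eta$ is a Lipschitz function of $A$ with constant $1/(\eta\sqrt n)$. In the representation \eqref{rep}, it is Lipschitz in $W$ with the same constant. Also
$$\E_W\|Y(x)-Y(x')\|^2\le\frac{g_n^2}{2n}\sum_{j,k}\big((x_j-x_j')-(x_k-x_k')\big)^2\le g_n^2|x-x'|^2 .$$
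Hence $\E(\ell_\eta\mid x)$ is Lipschitz in $x$ with constant $(1+g_n)/(\eta\sqrt n)$. Applying Lemma \ref{conc} first to $W$ and then to $x$ gives
\begin{equation}\label{laplace}
\E e^{t(\ell_\eta-\E\ell_\eta)}\le e^{Ct^2/(\eta^2n^2)},\qquad t\in\mathbb R .
\end{equation}
Take $t=n$. Since $\ell_0\le\ell_\eta$, Lemma \ref{annealed} yields $\liminf\E\ell_\eta\ge2U_g(z)$. By \eqref{laplace} again, the event $\ell_\eta<2U_g(z)-\kappa$ is negligible.

Outside a negligible event, $\max_j|x_j|\le2$. Given such an $x$, the matrix $Y$ has the law of $Y'+H$, where $Y'$ and $H$ are independent and $H$ is a GUE matrix of variance $\varepsilon^2/n$, with $\varepsilon^{-2}=2+32\sup_ng_n^2$. Conditioning on $x$ and $Y'$, we get from Lemma \ref{small} that
$$\ell_\eta-\ell_0\le22\eta/\varepsilon+6n^{-1/6}$$
outside a negligible event. As $\eta$ and $\kappa$ are arbitrary, $\ell_0\to2U_g(z)$ rapidly.

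The sequence $z_n$ was arbitrary, so these probability bounds are uniform on compact subsets of $\mathbb C\setminus\{0\}$. Consider the part of such a set where the potential $\frac1n\log|\det(A-z)|$ differs from $U_g(z)$ by more than $\kappa$. By Fubini's theorem and Markov's inequality, its area tends rapidly to $0$. Outside a negligible event, $\|A\|_{\op}\le4$. The fact stated above now shows that $\mu_g$ is a probability measure and that $\mu_A\to\mu_g$ rapidly. Rotation invariance is clear from \eqref{U}.

We next find the support. If $|z|\ge R_g$, the inequality $\log(1+u)\le u$ gives $U_g(z)=\log|z|$. If $0<|z|<R_g$, a small multiple of a near maximizer in \eqref{R} gives $U_g(z)>\log|z|$. In that case, by weak compactness, the supremum in \eqref{U} is attained at some $f$, and $T_gf\ne0$ in $L^2(\rho_g)$. The function
$$u\mapsto\int\log(e^{2u}+|T_gf|^2)\,d\rho_g-\|f\|_2^2$$
is strictly convex, lies below $2U_g(e^u)$, and touches it at $u=\log|z|$. So $U_g(e^u)$ is not affine near this point, and $U_g$ is not harmonic near $z$. The support is therefore the disc $|z|\le R_g$. In particular, the event $r(A)<R_g-\kappa$ is negligible.

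Finally let $m=\lceil\sqrt n\rceil$ and $\Lambda=\min\{1,(R_g+\kappa)^2\}$. We always have $\|K\|_{\op}\le n$. By \eqref{finite} and Lemma \ref{real}, we have $\|K\|_{\op}\le n\Lambda$ except with probability $e^{-cn^2}$. Lemmas \ref{dual} and \ref{power} give
$$\E\,r(A)^{2m}\le\E\|A^m\|^2\le Cn\big((R_g+\kappa)^{2m}+e^{-cn^2}\big).$$
Hence the event $r(A)>R_g+2\kappa$ is negligible.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t2}}]
By Lemma \ref{real}, $\vartheta$ is continuous and $\vartheta(0+)=\iint(x-y)^2d\rho_0\,d\rho_0=1$. By Lemma \ref{large}, $\vartheta(\infty)=0$. For the first assertion it remains to show that $\vartheta$ is injective.

For $\theta=(\alpha,\beta)\in(0,\infty)^2$, consider the law on traceless matrices with density proportional to $e^{-n(\alpha q_A+\beta\Delta_A)}$. It is the law of the traceless part of $A/\sqrt\alpha$ under $\PP_{n,g}$, where $g^2=2\beta/\alpha^2$. The map $\theta\mapsto\E Z/n$ has Jacobian $-\Cov Z$. By Lemma \ref{local} and compactness, this Jacobian is at most $-cI$ on any fixed segment of parameters for large $n$. So the limit map
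$$G(\theta)=\big(q(g)/\alpha,\ \vartheta(g)q(g)^2/\alpha^2\big)$$
satisfies $(G(\theta)-G(\theta'))\cdot(\theta-\theta')<0$ for $\theta\ne\theta'$. The choice $\alpha=q(g)$ gives $G(\theta)=(1,\vartheta(g))$. Hence $\vartheta$ is injective.

Now let $g=\vartheta^{-1}(\delta)$, let $g_n\to g$, and let $A$ have law $\PP_{n,g_n}$. The variable $\tr A/n$ is centred Gaussian with variance $n^{-2}$. By Lemma \ref{real}, $q_A/n$ tends rapidly to $2\int x^2d\rho_g$. By Lemma \ref{local}, this constant is $q(g)$. Theorem \ref{t1} and Lemma \ref{real} then show that all the asserted limits hold rapidly for $\widehat A$. We transfer them to the conditioned measure.

Divide $J_n$ into intervals with lengths between $\frac12\min\{n^{-b},n^{-2}\}$ and $n^{-2}$. It suffices to treat an arbitrary sequence of these pieces, so we may assume $|J_n|\le n^{-2}$. Pick $s_n\in J_n$. Under $\PP_{n,g'}$, the quantity $n\E\Delta_A/(\E q_A)^2$ is continuous in $g'$ and tends to $\vartheta(g')$. As $\vartheta$ is strictly decreasing, we can choose $g_n\to g$ so that this quantity equals $s_n$ for large $n$.

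The plane region
$$\{(y_1,y_2):\ |y_1-\E q_A|\le1,\ ny_2/y_1^2\in J_n\}$$
then lies within a bounded distance of $\E Z$ and has area at least $cn|J_n|$. Lemma \ref{local} gives
\begin{equation}\label{window}
\PP_{n,g_n}(\delta_A\in J_n)\ge c'n|J_n| .
\end{equation}
In particular, the set in the theorem has positive measure for large $n$.

In polar coordinates, the law of $\widehat A$ has density $w(\delta_A)$ with respect to $\sigma_n$, where
$$w(s)=\mathrm{const}\int_0^\infty u^{n^2-2}e^{-n^2(u+g_n^2su^2/2)}du .$$
The derivative of $-\log w$ is $n^2g_n^2/2$ times the mean of $u^2$ under the normalized integrand. This mean decreases with $s$ and is at most $1$ at $s=0$. So $w$ varies by a bounded factor on $J_n$. By \eqref{window}, every measurable $\mathcal B\subset S_n$ satisfies
$$\sigma_n(\mathcal B\mid\delta_A\in J_n)\le\frac C{n|J_n|}\,\PP_{n,g_n}(\widehat A\in\mathcal B).$$
The factor on the right grows at most polynomially. Negligible events therefore remain negligible.
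\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t3}}]
If $\delta\to1$, then $g\to0$. By continuity, $q(g)\to1$, $R_g\to R_0=1$ and $U_g\to U_0$. Here $2U_0(z)=\sup_{s\ge0}(\log(|z|^2+s)-s)$, which equals $|z|^2-1$ for $|z|\le1$ and $\log|z|^2$ otherwise. So $\mu_0$ is the uniform law on the unit disc.

If $\delta\to0$, then $g\to\infty$. In \eqref{U} and \eqref{R} we may restrict to compactly supported $f$. For such $f$ put
$$\psi(\xi)=\frac{T_gf(L\xi)}L,\qquad \psi_0(\xi)=\psi\Big(\xi-\frac{ih}2\Big)=\frac1L\int_0^\infty e^{it\xi/h}f(t)\,dt .$$
Plancherel's theorem gives $\|f\|_2^2=\frac34\|\psi_0\|_2^2$. The function $\psi$ is entire and is bounded on $\operatorname{Im}\xi\ge-h/2$. For $r>0$, the subharmonic functions $|\psi|^2$ and $\log(1+|\psi|^2/r^2)$ are thus bounded there by the Poisson integrals of their boundary values.

The first of these bounds gives $\int|\psi|^2d\widetilde\rho_g\le\int|\psi_0|^2p_g\,d\xi$. By Lemma \ref{large},
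\begin{equation}\label{radius}
\limsup R_g^2/L^2\le\tfrac43\limsup\|p_g\|_\infty\le1 .
\end{equation}
The second gives
\begin{align*}
D_g(r):={}&2U_g(Lr)-2\log(Lr)\\
={}&\sup_f\Big\{\int\log\Big(1+\frac{|\psi|^2}{r^2}\Big)d\widetilde\rho_g-\frac34\|\psi_0\|_2^2\Big\}\le\int\phi(p_g)\,d\xi ,
\end{align*}
where $\phi(y)=\sup_{s\ge0}\{y\log(1+s/r^2)-\frac34s\}$. This function is continuous and satisfies $0\le\phi(y)\le y^2/(3r^2)$. Since $p_g\to p$ in $L^2$,
$$\limsup D_g(r)\le D(r):=\int\phi(p)\,d\xi .$$

For the opposite bound, fix $\psi(\xi)=\int_0^\infty e^{ik\xi}\varphi(k)\,dk$ with $\varphi\in L^2$ compactly supported. This $\psi$ is admissible for every $g$, and $\psi_0\to\psi$ in $L^2$. Hence
$$\liminf D_g(r)\ge\int\Big(p\log\Big(1+\frac{|\psi|^2}{r^2}\Big)-\frac34|\psi|^2\Big)d\xi .$$
The right side is continuous on $L^2$ and depends only on $|\psi|$. Multiplication by a suitable $e^{ic\xi}$ makes any band-limited $L^2$ function admissible, so the bound holds for all $\psi\in L^2$. The pointwise maximizer $|\psi|^2=(1-\xi^2-r^2)_+$ gives $D_g(r)\to D(r)$.

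We have $D(r)=0$ for $r\ge1$, and for $r<1$
$$-\frac r2D'(r)=\frac34\int(1-\xi^2-r^2)_+\,d\xi=(1-r^2)^{3/2}.$$
Thus $\log|z|+\frac12D(|z|)$ is the potential of the rotation invariant law that gives mass $(1-r^2)^{3/2}$ to $\{|z|>r\}$. Its density is $\frac3{2\pi}\sqrt{1-|z|^2}$. The images of $\mu_g$ under $z\mapsto z/L$ have bounded supports by \eqref{radius}, so they converge weakly to this law. That convergence and \eqref{radius} give $R_g/L\to1$. Since $L/\sqrt{q(g)}\to\sqrt{5/2}$, the theorem follows.
\end{proof}

\begin{remark}
For $t=1$ and $\delta_A\to\delta\in(0,1)$, the estimate \eqref{chen} gives a disc of radius $(1+o(1))\sqrt{q_A}$. Theorem \ref{t2} shows that most matrices with these data satisfy
$$\max_j\Big|\lambda_j-\frac{\tr A}n\Big|=(r_\delta+o(1))\sqrt{\frac{q_A}n}.$$
Likewise, the inequality of \cite{KVW} bounds $q_A^{-1}\sum_j|\lambda_j-\tr A/n|^2$ by $\sqrt{1-\delta_A/n}$. Its typical value is $\int|z|^2d\nu_\delta+o(1)$, and this integral tends to $1/2$ as $\delta\to1$ and to $1$ as $\delta\to0$. An exceptional set cannot be avoided: a direct sum of nilpotent Jordan blocks of size $k\ge3$ has $\delta_A=k/(k-1)^2<1$.
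\end{remark}

\begin{remark}
The free energy of \eqref{gibbs} and the equilibrium problem for $\rho_g$ go back to \cite{Hoppe,KKN}. Berenstein, Hanada and Hartnoll \cite{BHH} proposed a hemisphere law for the joint eigenvalues of $\Re_A$ and $\Im_A$, treating these matrices as commuting at strong coupling; see also \cite{OF}. Rigorous results on commutator models at low temperature are in \cite{GM}. Information on the Hermitian parts does not by itself determine the eigenvalues of a nonnormal matrix. Theorem \ref{t3} proves the hemisphere law for the eigenvalues of $A$, and to our knowledge the formulas \eqref{U} and \eqref{R} are new for every $g>0$.

Ensembles with fixed Frobenius norm and no condition on $\Delta_A$ are treated in \cite{ACV}. The circular law \cite{TV} needs independent entries, and the single ring theorem \cite{GKZ} needs invariance under left and right unitary multiplication. Neither hypothesis holds here. Among the methods used above, the reduction to singular values of $A-z$ is due to Girko \cite{Girko}, the comparison of $\E|\det(A-z)|^2$ with the limiting potential appears for other ensembles in \cite{FK}, and the use of high powers to bound the spectral radius follows \cite{Geman}.
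\end{remark}

\begin{remark}
We have not treated conditioning on a value $\delta\ge1$, or on windows narrower than every power of $n$. In Theorem \ref{t3} the limit $n\to\infty$ is taken first.
\end{remark}

\end{document}
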